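# Solutions of Systems of Inequalities by Sequences of Points

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* Primary 46A22, 52A40; Secondary 11K38, 49J35.

## 1. Introduction and a theorem of Steinitz type

Suppose that to each element $i$ of a set $I$ there correspond real continuous functions $f_i$ and $g_i$, defined on compact Hausdorff spaces $X$ and $Y$. The main theorem of Liu [14, Theorem 7] determines the numbers $\gamma\ge0$ for which there are Radon probability measures $\mu,\nu$ with

$$\int_X f_i\,d\mu\le\gamma\int_Y g_i\,d\nu,\qquad i\in I.\tag{1.1}$$

We ask whether the measures can be replaced by two sequences of points, in the strong sense that

$$\sum_{m=1}^N f_i(x_m)\le\gamma\sum_{m=1}^N g_i(y_m)+D_i\qquad\text{for all }N\ge1,\tag{1.2}$$

with a *defect* $D_i$ independent of $N$. The empirical measures of such sequences satisfy the $i$-th inequality up to $D_i/N$, and their joint cluster points satisfy it exactly.

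Under Liu's hypotheses alone, we obtain (1.2) simultaneously for any prescribed sequence of indices. If $f_i(x)-\gamma g_i(y)$ is normalized to have oscillation at most one, the $n$-th defect is at most $C_\varepsilon\sqrt n\log^{2+\varepsilon}(n+2)$. The exponent $1/2$ is best possible. For a subsystem of arbitrary cardinality whose functions have a square-summable expansion, we bound the defects by a Gaussian mean with logarithmic weights. These results form the main theorem, proved in Section 4. Section 5 contains an application to compact families and the lower bounds, which also show that uncountable systems require some restriction.

For a fixed system of $n$ normalized inequalities, random sampling gives a defect of order $\sqrt{N\log n}$ [2], and the Steinitz lemma gives one of order $n$ [11]. The sharper rearrangement bounds of Banaszczyk [6] involve the logarithm of the number of vectors; see also [12], and [9] for a recent account. This dependence was recently removed for the Euclidean norm of $\mathbb R^d$, with the optimal bound $C\sqrt d$ [15]. For infinitely many inequalities, the closest result known to us is Banaszczyk's rearrangement lemma for nuclear spaces [4]. It uses a product of two Hilbert–Schmidt operators and leads to defects of order $n^{3/2+\varepsilon}$. Beck [8] obtained $n^{4+\varepsilon}$ for the related problem of choosing signs in a prescribed order, which we do not treat.

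Our tool is a rearrangement theorem for an arbitrary seminorm, with a constant depending neither on the dimension nor on the number of vectors. Call the numbers $k=1,2,4,8,\dots$ *levels*. Sums over $k$ always run over levels. Let $P_k$ be the projection of $\mathbb R^d$ onto its first $\min(d,2^k)$ coordinates, and put $P_{1/2}=0$ and $\Delta_k=P_k-P_{k/2}$. Consider a diagonal operator

$$T=\sum_k\tau_k\Delta_k,\qquad \tau_1\ge\tau_2\ge\tau_4\ge\dots\ge0,\qquad\sum_k k\tau_k\le1.\tag{1.3}$$

We write $|\cdot|$ for the Euclidean norm, $e_n$ for the coordinate vectors, and $G=(G_n)$ for a standard Gaussian vector.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let $T$ satisfy* (1.3), *let $F$ be a seminorm on $\mathbb R^d$, and let $(u_t)_{t\in\mathcal T}$ be a finite family with $|u_t|\le1$ and $\sum_tu_t=0$. Then $\mathcal T$ has an ordering $t_1,t_2,\dots$ such that*

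$$F\big(T(u_{t_1}+\dots+u_{t_N})\big)\le C\,\mathbb EF(G),\qquad 1\le N\le|\mathcal T|.$$

The $n$-th entry of $T$ can be taken of order $\log^{-1-\varepsilon}(n+2)$, uniformly in $d$. One can also take $\tau_k$ constant on the levels with $\Delta_k\ne0$ and zero afterwards. This bounds the unweighted partial sums by $C\log(2d)\,\mathbb EF(G)$ for every seminorm. For the Euclidean norm that is weaker than [15] by the logarithm.

We need two known results. Write $\|\zeta\|_\psi=\inf\{s>0:\mathbb E\exp(\zeta^2/s^2)\le2\}$. A random vector $\xi$, not necessarily centred, is *$s$-subgaussian* if $\|\langle\theta,\xi\rangle\|_\psi\le s|\theta|$ for all $\theta$. In that case $\mathbb E\exp\langle\theta,\xi-\mathbb E\xi\rangle\le\exp(Cs^2|\theta|^2)$. Conversely, if $\mathbb E\exp\langle\theta,\xi\rangle\le\exp(s^2|\theta|^2)$ for all $\theta$, then $\xi$ is $Cs$-subgaussian. We use these facts, and the triangle inequality for $\|\cdot\|_\psi$, in their conditional forms as well.

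**PROPOSITION 1** (Bansal, Dadush, Garg and Lovett [7]; compare [5]). *Given finitely many vectors with $|v_t|\le1$ and numbers $x_t\in[-1,1]$, there are random signs $\epsilon_t$ such that*

$$\mathbb E\exp\Big\langle\theta,\sum_t(\epsilon_t-x_t)v_t\Big\rangle\le\exp(20|\theta|^2)\qquad\text{for all }\theta.$$

**PROPOSITION 2** (Talagrand's comparison theorem [16]). *If $\xi$ is $s$-subgaussian in $\mathbb R^d$ and $F$ is a seminorm, then $\mathbb EF(\xi)\le Cs\,\mathbb EF(G)$, with $C$ absolute.*

Theorem 1 is proved in Sections 2 and 3 by repeated halving. In directions where the current pieces still contain many vectors, an error can be cancelled by moving a few vectors between neighbouring pieces. In the other directions the errors are compensated in advance, and a minimax argument shows how to do so.

Splitting a family until a direction is exhausted goes back to [4]. Cancellation by a small bias occurs in [3], and we recall a related feedback from [15]. The passage from a game to a martingale by minimax is familiar in online learning [1], and the weights in Section 3 are those of Horvitz and Thompson [13].

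## 2. An auxiliary game

Fix the data of Theorem 1 and put $a_t=Tu_t$, so that $|a_t|\le1$. We use two parameters: a number $L\ge1$, and an integer $K\ge25$ so large that

$$8LKk\,2^k\le2^{Kk/8}\qquad\text{for all levels }k.\tag{2.1}$$

Both will be fixed as absolute constants in Section 3. In the present section $C$ may depend on them.

Let $H$ be the span of the $a_t$, and let $S=\sum_ta_ta_t^{\top}$, which is invertible on $H$. For $\ell\in\mathbb Z$ let $\Pi_\ell$ be the spectral projection of $S$ for $[2^\ell,2^{\ell+1})$. Its range is the *layer* $\ell$. Zero layers are disregarded.

Let $k(\ell)$ be the least level with $\|\Pi_\ell P_k\|\ge2^{-k}$. This inequality persists at higher levels. Since $\sum_\ell\|\Pi_\ell P_k\|^2\le\operatorname{tr}P_k$, we have

$$\#\{\ell:k(\ell)\le k\}\le8^k.\tag{2.2}$$

A pair $(\ell,k)$ is *active in round $j$* if $k\ge k(\ell)$ and $\ell-j\ge Kk$. The corrections available in round $j$ will form the compact convex set

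$$A_j=\Big\{\sum_{(\ell,k)\text{ active}}\Pi_\ell P_kz_{\ell,k}:\ |z_{\ell,k}|\le2^{(\ell-j)/8}\Big\}.$$

Let $\Lambda_{j,k}$ be the sum of those $\Pi_\ell$ for which $\ell-K\max(k,k(\ell))=j$, and put

$$B_j=\sum_k\sum_{j'\ge j}\Lambda_{j',k}\Delta_k.$$

For fixed $k$ the projections $\Lambda_{j,k}$ are mutually orthogonal. Also $\Pi_\ell B_j=\Pi_\ell P_k$ for the largest $k$ such that $(\ell,k)$ is active in round $j$, and $\Pi_\ell B_j=0$ if there is no such $k$. Fix $J\ge|\mathcal T|$ with $B_{J+1}=0$.

Let $Q_{\ell,k}$ be the orthogonal projection onto the span of the vectors $\Pi_\ell e_n$ and $S^{-1}\Pi_\ell e_n$, $n\le\min(d,2^k)$. Define quadratic forms

$$q_\ell(v)=\sum_k4^{-k}|Q_{\ell,k}v|^2,\qquad \bar q_j(v)=\sum_{\ell\le j}(5/4)^{j-\ell}q_\ell(v).$$

The range of $Q_{\ell,k}$ lies in layer $\ell$ and has dimension at most $2^{k+1}$. Hence

$$q_\ell(v)\le|\Pi_\ell v|^2,\qquad\sum_{t\in\mathcal T}q_\ell(a_t)\le2^{\ell+2}.\tag{2.3}$$

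Finally put $\rho_k=\tau_k+k2^{-k/2}$, so that $\sum_kk\rho_k\le C$. The next lemma describes the part of an error that cannot be cancelled in the following round.

**LEMMA 1.** *For each $j$ there are linear maps $Z_{j,k}$, zero for large $k$, such that for $v\in H$:*

(i) $v-B_{j+1}v=\sum_kZ_{j,k}v$;

(ii) *$Z_{j,k}v=\sum_\ell\Pi_\ell P_kz_\ell$, where the sum is over $|\ell-j|\le Kk$ with $k(\ell)\le k$, and $|z_\ell|\le|P_kv|$;*

(iii) *$Z_{j,k}=Z'+Z''$, where $\|Z'T\|\le C\rho_k$ and $|Z''v|\le2^{-k}\bar q_j(v)^{1/2}$.*

PROOF. Put $R_{\ell,k}=\Pi_\ell P_k$ if $k\ge k(\ell)$, and $R_{\ell,k}=0$ otherwise. Define

$$Z_{j,k}=\sum_{-Kk\le j-\ell\le Kk/2}(R_{\ell,k}-R_{\ell,k/2})+\sum_{Kk/2<j-\ell\le Kk}R_{\ell,k}.$$

Since $R_{\ell,k}=\Pi_\ell$ for large $k$, summation over $k$ telescopes in each layer and gives (i). In (ii) each $z_\ell$ is $P_kv$ or $\Delta_kv$.

Let $Z''$ be the sum of the $Q_{\ell,k}$ with $Kk/2<j-\ell\le Kk$ and $k(\ell)\le k$. It is an orthogonal projection, and

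$$|Z''v|^2\le4^k(4/5)^{Kk/2}\,\bar q_j(v)\le4^{-k}\bar q_j(v).$$

Because $\Pi_\ell P_k=Q_{\ell,k}P_k$, the map $Z'=Z_{j,k}-Z''$ has the form

$$Z'=\Pi\Delta_k+\sum_\ell\Pi_\ell P_{k/2}-Z''(\mathrm{Id}-P_k).$$

Here $\Pi$ is an orthogonal projection, and the sum has at most $2Kk+1$ terms, all with $k(\ell)=k$. Each of these terms has norm at most $2^{-k/2}$. Thus $\|Z'T\|\le2\tau_k+(2Kk+1)2^{-k/2}$, which proves (iii). ∎

Put

$$\Omega_j=\{v\in H:\ |P_kv|\le L2^k\text{ for all }k,\ \ \bar q_j(v)\le L^2\}.$$

A *noise of round $j$* is a random vector $\xi$ with finitely many values, all in $\Omega_j$, such that $\|\langle\theta,\xi\rangle\|_\psi\le L|T\theta|$ for all $\theta$. A *jump of round $j$* is a vector $b\in\Omega_j$ of the form $Tu$ with $|u|\le L$.

For $p,b\in H$ put $V_J(p,b)=F(p)$, and for $j=J,\dots,1$ define

$$\begin{aligned}U_j(p,b)&=\min_{y\in A_j}\ \sup_\xi\ \mathbb EV_j(p+y+\xi,b),\\ V_{j-1}(p,b)&=\sup_{\sigma,b',\xi}\ \mathbb EU_j(p+\sigma b+\xi,b').\end{aligned}\tag{2.4}$$

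In both lines $\xi$ runs through the noises of round $j$. In the second line,

$$\text{either }\sigma=0\text{ and }b'=b,\quad\text{or }\sigma=\pm1\text{ and }b'\text{ is a jump of round }j.\tag{2.5}$$

By induction all these functions are finite and convex in $p$, so the minima are attained.

**LEMMA 2.** $V_0(0,0)\le C\,\mathbb EF(G)$.

PROOF. *Reduction to a stochastic problem.* A *history* is a sequence $(\sigma_j,b_j,\xi_j)_{j=1}^J$ in which $\xi_j\in2\Omega_j$ and $(\sigma_j,b_{j-1},b_j)$ obeys (2.5), with $b_0=0$. The histories form a compact metric space. Let $\mathcal G_j$ be the $\sigma$-algebra generated by the first $j$ triples. Let $\mathcal P$ be the set of probability measures on histories such that, for every $j$,

$$\mathbb E\big[\exp(\langle\theta,\xi_j\rangle^2)\mid\mathcal G_{j-1}\big]\le2\qquad\text{whenever }2L|T\theta|\le1.$$

These conditions can be tested against nonnegative continuous functions of the first $j-1$ triples. Hence $\mathcal P$ is convex and weak\* compact.

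A *strategy* consists of continuous functions $y_j$ of the first $j-1$ triples, with values in $A_j$. Its final position is

$$p_J=\sum_{j=1}^J(y_j+\xi_j+\sigma_jb_{j-1}).$$

Given a strategy, choose almost maximizing moves in (2.4), round after round, and record the sum of the two noises of round $j$ as $\xi_j$. This produces finitely supported members of $\mathcal P$ and shows that $V_0(0,0)\le\max_{\mathcal P}\mathbb EF(p_J)$.

The expectation is convex in the strategy, and continuous and affine in the measure. By Ky Fan's minimax theorem ([10]; see [14, Theorem 5]), it suffices to find a good strategy for each fixed member of $\mathcal P$. We may use Borel functions $y_j$. Indeed, these can be approximated in $L^1$ by continuous functions, which can then be projected onto $A_j$. By Proposition 2, it is enough to make $p_J$ $C$-subgaussian.

*The strategy.* Let $\sigma_j^+$ be the first nonzero number among $\sigma_{j+1},\dots,\sigma_J$, or $0$ if there is none. Put $s_j=\mathbb E[\sigma_j^+\mid\mathcal G_j]$ and

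$$\delta_j=\begin{cases}\sigma_j-s_{j-1},&\sigma_j\ne0,\\ s_j-s_{j-1},&\sigma_j=0,\end{cases}\qquad\tilde\xi_j=\xi_j+|\sigma_j|s_jb_j,\qquad v_j=\tilde\xi_j+\delta_jb_{j-1}.$$

Then $v_j=\xi_j+\sigma_jb_{j-1}+s_jb_j-s_{j-1}b_{j-1}$. Since $b_0=0$ and $s_J=0$, we have $p_J=\sum_j(y_j+v_j)$.

Moreover $\tilde\xi_j\in3\Omega_j$ and $|P_kv_j|\le5L2^k$. Conditionally on $\mathcal G_{j-1}$ we have $\|\langle\theta,\tilde\xi_j\rangle\|_\psi\le C|T\theta|$. By Lemma 1(iii), $Z_{j,k}\tilde\xi_j$ is therefore conditionally $C\rho_k$-subgaussian.

For each level $k$ and each integer $r\ge0$ put

$$\Xi_{k,r}=\sum_{rKk<j\le(r+1)Kk,\ j\le J}Z_{j,k}\tilde\xi_j.$$

Let $m_{k,r}=\mathbb E[\Xi_{k,r}\mid\mathcal G_{(r-2)Kk-1}]$ for $r\ge3$, and $m_{k,r}=0$ for $r\le2$. With $v_0=0$, define

$$y_j=-B_jv_{j-1}-\sum_{(k,r):\,(r-2)Kk=j}m_{k,r}.$$

This is $\mathcal G_{j-1}$-measurable. By Lemma 1(ii), $\Xi_{k,r}$ involves only layers with $k(\ell)\le k$ and

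$$(r-1)Kk<\ell\le(r+2)Kk.\tag{2.6}$$

Thus only pairs active in round $j$ occur in $y_j$. The coefficient of each pair has norm at most $5L2^k+3LKk2^k$, so $y_j\in A_j$ by (2.1). Since $B_{J+1}=0$, we obtain

$$p_J=\sum_k\sum_r(\Xi_{k,r}-m_{k,r})+\sum_j\delta_j(\mathrm{Id}-B_{j+1})b_{j-1}.\tag{2.7}$$

*The first sum.* Each $\Xi_{k,r}$ is $Ck\rho_k$-subgaussian conditionally on $\mathcal G_{rKk}$, hence also conditionally on every earlier $\sigma$-algebra. Fix $k$, and let $r\ge3$ run through one residue class modulo $4$. The vectors $\Xi_{k,r}-m_{k,r}$ are then martingale differences, and by (2.6) they lie in fixed, mutually orthogonal subspaces. Multiplying the conditional exponential estimates shows that their sum is $Ck\rho_k$-subgaussian.

Add the four classes and the three terms with $r\le2$, and then sum over $k$. The first sum in (2.7) is $C$-subgaussian.

*The second sum.* Let $i<J$ be a round with $\sigma_i\ne0$. Let $i'$ be the next round with nonzero $\sigma$, or $J$ if there is none. We call $(i,i']$ a *run*. The ends of successive runs are stopping times, and $b_{j-1}=0$ for rounds $j$ before the first run.

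For $j$ in a run we have $b_{j-1}=b_i$ and $\delta_j+\dots+\delta_{i'}=\sigma_{j-1}^+-s_{j-1}$. So the run contributes

$$(\sigma_i^+-s_i)(\mathrm{Id}-B_{i+1})b_i+\sum_kY_{i,k},\qquad Y_{i,k}=\sum_{j=i+1}^{i'}(\sigma^+_{j-1}-s_{j-1})\Lambda_{j,k}\Delta_kb_i.\tag{2.8}$$

All these vectors are known at the end of the run. They have mean zero given $\mathcal G_i$, since the event $j\le i'$ belongs to $\mathcal G_{j-1}$.

As $b_i$ is a jump of round $i$, Lemma 1 shows that $Z_{i,k}b_i$ has norm at most $C\rho_k$ and lies in the layers $|\ell-i|\le Kk$. By Minkowski's inequality,

$$\Big(\sum_{\text{runs}}\langle\theta,(\mathrm{Id}-B_{i+1})b_i\rangle^2\Big)^{1/2}\le C\sum_k\rho_k\sqrt{2Kk+1}\,|\theta|\le C|\theta|.$$

Hoeffding's lemma, applied run by run, now shows that the first terms in (2.8) have a $C$-subgaussian sum.

Next fix $k$ with $\tau_k>0$; for other $k$ the vectors $Y_{i,k}$ vanish. Put $Y_i=Y_{i,k}/(2L\tau_k)$, so that $|Y_i|\le1$. For a given $\theta$ put $\omega(j)=\sum_{i<j'\le j}|\Lambda_{j',k}\theta|^2$. Let $j^*$ be the last round in $[i,J]$ with $\omega(j^*)\le1/4$, and let

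$$\zeta=\sum_{i<j\le j^*}\langle\theta,\Lambda_{j,k}Y_i\rangle.$$

Then $|\zeta|\le1/2$. Since $j^*$ is determined by $i$, we also have $\mathbb E[\zeta\mid\mathcal G_i]=0$. We claim that

$$\exp\big(\langle\theta,Y_i\rangle-6\omega(i')\big)\le1+\zeta.\tag{2.9}$$

Note that $|\langle\theta,Y_i\rangle|\le\omega(i')^{1/2}$. If $i'\le j^*$, then $\langle\theta,Y_i\rangle=\zeta$, and (2.9) follows from $e^{\zeta-\zeta^2}\le1+\zeta$. Otherwise $\omega(i')>1/4$, and the left side is at most $e^{-1}<1/2$. This proves the claim.

The numbers $\omega(i')$ add up to at most $|\theta|^2$ over the runs. Successive conditioning in (2.9) therefore gives $\mathbb E\exp\langle\theta,\sum Y_i\rangle\le\exp(6|\theta|^2)$. Hence $\sum_{\text{runs}}Y_{i,k}$ is $C\tau_k$-subgaussian. Summation over $k$ finishes the proof. ∎

## 3. Proof of the rearrangement theorem

In this section the constants $C$ do not depend on $K$ or $L$. For $W\subset\mathcal T$ write $q_\ell(W)=\sum_{t\in W}q_\ell(a_t)$, and define $\bar q_j(W)$ in the same way. Put

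$$\pi_{\ell,n}(t)=2^\ell\langle S^{-1}\Pi_\ell e_n,a_t\rangle.$$

The vector $2^\ell S^{-1}\Pi_\ell e_n$ has norm at most one. Hence, for $n\le\min(d,2^k)$,

$$\sum_{t\in\mathcal T}\pi_{\ell,n}(t)a_t=2^\ell\Pi_\ell e_n,\qquad\pi_{\ell,n}(t)^2\le\min\{1,4^kq_\ell(a_t)\}.\tag{3.1}$$

A *multiplier of round $j$ in layer $\ell$* is the positive or the negative part of such a function $\pi_{\ell,n}$, where $(\ell,k)$ is active in round $j$.

**LEMMA 3.** *Let $W\subset\mathcal T$ satisfy $q_\ell(W)\le A2^{\ell-j}$ for $\ell\ge j$, and let $x_t\in[0,1]$ and $c_t\in[0,2]$ for $t\in W$. There is a random set $W'\subset W$ such that the variables $\eta_t=1_{W'}(t)-x_t$ are centred and*

$$\mathbb E\Big|\sum\eta_tv_t\Big|^2\le C\sum|v_t|^2\tag{3.2}$$

*for all Euclidean vectors $v_t$. The vector $\xi=\sum\eta_ta_t$ satisfies $\|\langle\theta,\xi\rangle\|_\psi\le C|T\theta|$. With probability at least $0.9$, all the following hold:*

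(a) *$|P_k\xi|\le C2^k$ for all $k$, and $\bar q_j(\xi)\le C\bar q_j(W)$;*

(b) *$|\sum\eta_tq_\ell(a_t)|\le C2^{(\ell-j)/2}$ for all $\ell\ge j$;*

(c) *$|\sum\eta_tc_t\phi(t)u_t|\le C\sqrt A\,2^{3(\ell-j)/4}$ for every multiplier $\phi$ of round $j$ in layer $\ell$.*

PROOF. Apply Proposition 1 to the numbers $2x_t-1$ and the vectors $3^{-1/2}\big(1_{\{t\}},u_t,(q_\ell(a_t))_\ell\big)$, whose first component lies in $\mathbb R^W$. Their norms are at most one by (2.3). Let $W'$ be the set of indices with positive sign.

The three components give, respectively, (3.2), the estimate for $\langle\theta,\xi\rangle$, and $\mathbb E|\sum\eta_tq_\ell(a_t)|^2\le C$. In particular $\mathbb E|P_k\xi|^2\le C2^k$ and $\mathbb E\bar q_j(\xi)\le C\bar q_j(W)$. By (3.1) and (3.2), the sum in (c) has second moment at most $CA4^k2^{\ell-j}$.

Markov's inequality and a union bound give (a)–(c), because the series

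$$\sum_k2^{-k},\qquad\sum_{\ell\ge j}2^{j-\ell},\qquad\sum_k\sum_{\ell\ge j+Kk}8^k2^{(j-\ell)/2}$$

are bounded by an absolute constant. ∎

PROOF OF THEOREM 1. Put

$$\chi_j=2\sum_{(\ell,k)\text{ active in round }j}2^k\,2^{-7(\ell-j)/8}.$$

By (2.2), $\sum_j\chi_j\le C\sum_k16^k2^{-7Kk/8}$. We take $K$ so large that $\sum_j\chi_j\le10^{-4}$.

After round $j$, the set $\mathcal T$ will be partitioned into $2^j$ *joints* and $2^j$ *windows*, possibly empty, arranged alternately on a circle. A joint $D$ has at most $M$ elements, where $M$ is an absolute constant. It carries the vector $b=\frac12\sum_{t\in D}a_t$ and a *centre* $p\in H$. A window $W$ between consecutive joints $(p_1,b_1)$ and $(p_2,b_2)$ satisfies

$$(p_2-b_2)-(p_1+b_1)=\sum_{t\in W}a_t.\tag{3.3}$$

Each index in a window also carries a weight $w_t\in[0,2]$. We keep track of numbers $\kappa,\alpha,\beta,\lambda$ such that every window satisfies

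$$\begin{gathered}q_\ell(W)\le\kappa2^{\ell-j}+\alpha2^{(\ell-j)/2}\quad(\ell\ge j),\qquad\bar q_j(W)\le\beta,\\ \Big|\sum_{t\in W}w_t\phi(t)u_t-2^{-j}\sum_{t\in\mathcal T}\phi(t)u_t\Big|\le\lambda2^{3(\ell-j)/4},\end{gathered}\tag{3.4}$$

the last inequality for all multipliers $\phi$ of round $j$ in layer $\ell$.

For $j=0$ take one empty joint with centre $0$, the window $\mathcal T$, and $w_t=1$. By (2.3) we may take $\kappa=4$, $\beta=11$ and $\alpha=\lambda=0$.

Round $j\ge1$ has three stages. First every window is split. Then an exchange is made at every new joint, and finally at every old joint. Each window takes part in exactly one operation at each stage.

*Splitting.* From a window $W$ remove the $\min(M,|W|)$ indices with the largest values of $\bar q_{j-1}(a_t)$. They form a new joint $D$, with vector $b'$. Apply Lemma 3 to $W\setminus D$ with $x_t=1/2$ and $c_t=w_t$. Put $W'$ to the left of $D$ and the rest to its right, keeping the weights. Relation (3.3) is preserved if the new centre is

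$$p'=\tfrac12(p_1+b_1)+\tfrac12(p_2-b_2)+\xi,\qquad\xi=\sum\eta_ta_t.\tag{3.5}$$

Every remaining index has $\bar q_{j-1}(a_t)\le\beta/M$. By (3.2), the sum $\sum\eta_t\bar q_{j-1}(a_t)$ has variance at most $C\beta^2/M$. Fix $M$ so that its modulus is at most $\beta/4$ with probability at least $0.9$. An outcome is *good* if this bound and (a)–(c) hold.

Now $\bar q_j=\frac54\bar q_{j-1}+q_j$. Also, the weighted sums for the two new windows are

$$\tfrac12\sum_Ww_t\phi(t)u_t-\tfrac12\sum_Dw_t\phi(t)u_t\pm\sum_{W\setminus D}\eta_tw_t\phi(t)u_t.$$

So after good outcomes, (3.4) passes from $j-1$ to $j$ with the parameters

$$\begin{gathered}\kappa'=\kappa,\qquad\alpha'=2^{-1/2}\alpha+C,\qquad\beta'=\tfrac{15}{16}\beta+\kappa+\alpha',\\ \lambda'=2^{-1/4}\lambda+M+C\sqrt{\kappa+\alpha}.\end{gathered}\tag{3.6}$$

*Exchanging.* Consider a joint with left window $W_-$ and right window $W_+$. Let $y\in A_j$ be given, and write

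$$y=\sum z_{\ell,k,n}\Pi_\ell e_n,\qquad|z_{\ell,k,n}|\le2^{(\ell-j)/8},$$

where $(\ell,k)$ is active and $n\le\min(d,2^k)$. Put

$$h^\pm(t)=\sum2^{j-\ell}\big(z_{\ell,k,n}\pi_{\ell,n}(t)\big)^\pm.$$

By (3.1), $y=2^{-j}\sum_{t\in\mathcal T}(h^+(t)-h^-(t))a_t$.

For $t\in W_\pm$ let $x_t=w_th^\pm(t)$, so that $0\le x_t\le\chi_j$. Apply Lemma 3 to each of the two windows with $c_t=w_t/(1-x_t)$, and move the selected indices to the opposite window. Moved indices receive weight $0$, and the others receive weight $c_t$. All weights, and all the $c_t$, are at most $\prod_j(1-\chi_j)^{-2}<2$.

To preserve (3.3), add to the centre of this joint the vectors moved to the left, and subtract those moved to the right. No other centre changes.

An outcome is *good* if (a)–(c) hold for both windows and each moved set $W'$ has $\bar q_j(W')\le100\chi_j\beta$. By Markov's inequality this has probability greater than $1/2$. The weighted sum of a window changes by exactly $-\sum\eta_tc_t\phi(t)u_t$, summed over its former elements. So after good outcomes, (3.4) holds with

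$$\begin{gathered}\kappa'=(1+\chi_j)\kappa,\qquad\alpha'=(1+\chi_j)\alpha+C,\qquad\beta'=1.01\beta,\\ \lambda'=\lambda+C\sqrt{\kappa+\alpha}.\end{gathered}\tag{3.7}$$

*The constants.* One round applies (3.6) once and (3.7) twice. Thus $\kappa\le5$ throughout. The factors $2^{-1/2}(1.0001)^2$, $\frac{15}{16}(1.01)^2$ and $2^{-1/4}$ are less than one. It follows successively that $\alpha$, $\beta$ and $\lambda$ remain below an absolute constant, independent of $K$. This is true for all choices of the vectors $y$ and of good outcomes.

In an exchange, the mean displacement of the centre is

$$\sum_{W_+}x_ta_t-\sum_{W_-}x_ta_t=y+Tr,$$

where, by (3.4) and (3.1),

$$|r|\le C\sum_k\sum_{\ell\ge j+Kk}2^k2^{-(\ell-j)/8},\qquad\Big(\sum_{W_-\cup W_+}x_t^2\Big)^{1/2}\le C\sum_k\sum_{\ell\ge j+Kk}4^k2^{-3(\ell-j)/8}.$$

Take $K$ so large that both bounds are at most one. Since $y$ lies in layers $\ell>j$, the Cauchy–Schwarz inequality gives

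$$\bar q_j(Tr)=\bar q_j(y+Tr)\le\bar q_j(W_-)+\bar q_j(W_+)\le2\beta.$$

The actual displacement is $y+\xi$, where

$$\xi=Tr+\sum_{W_+}\eta_ta_t-\sum_{W_-}\eta_ta_t.\tag{3.8}$$

Conditioning on an event of probability at least $1/2$ multiplies $\|\cdot\|_\psi$ by at most $\sqrt2$. A window about to be split in round $j$ has $\bar q_j(W)\le C$, and so $\bar q_j(b')\le CM$. By Lemma 3 there is consequently an absolute constant $L$ with two properties:

- the vectors $\xi$ in (3.5) and (3.8), conditioned on a good outcome, are noises of round $j$;
- the vector $b'$ is a jump of round $j$.

Fix this $L$. Then fix $K$ satisfying (2.1) and the requirements above.

*The choices.* Put $V=V_0(0,0)$. We arrange that after round $j$ every joint satisfies $V_j(p,b)\le V$. Suppose this holds after round $j-1$.

An old joint has $U_j(p,b)\le V$, as we see by taking $\sigma=0$ and $\xi=0$ in (2.4). For a new joint, (3.5) and convexity give

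$$\mathbb E[U_j(p',b')\mid\text{good}]\le\tfrac12V_{j-1}(p_1,b_1)+\tfrac12V_{j-1}(p_2,b_2)\le V.$$

Choose a good outcome with $U_j(p',b')\le V$.

In the exchange at any joint, use a vector $y$ attaining the minimum in (2.4). Then $\mathbb E[V_j(p+y+\xi,b)\mid\text{good}]\le V$, and we choose a good outcome with $V_j(p+y+\xi,b)\le V$. This completes the induction.

Each round removes an index from the windows as long as one remains. After round $J$ all windows are therefore empty, and all centres satisfy $F(p)\le V$. Order each joint arbitrarily and go once round the circle. By (3.3), the vectors $a_t$ trace a closed polygon, each vertex of which is within Euclidean distance $M$ of a centre.

Jensen's inequality gives $F(v)\le\sqrt{\pi/2}\,|v|\,\mathbb EF(G)$ for every $v$. Each partial sum is a difference of two vertices, so the theorem follows from Lemma 2. ∎

## 4. The main theorem

Let $(h_i)_{i\in I'}$ be continuous functions on a compact Hausdorff space $Z$. An *expansion* of this family is a pointwise representation

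$$h_i=c_{i,0}+\sum_{n\ge1}c_{i,n}\varphi_n,\qquad\sum_{n\ge1}\varphi_n^2\le1,\qquad\sum_{n\ge1}c_{i,n}^2<\infty,$$

with continuous functions $\varphi_n$ independent of $i$. For $\varepsilon>0$, its *$\varepsilon$-width* is

$$w=\sup_{d,\,I_0}\ \mathbb E\max_{i\in I_0}\Big|\sum_{n=1}^dc_{i,n}\log^{1+\varepsilon}(n+2)\,G_n\Big|,$$

where $I_0$ runs through the finite subsets of $I'$. Constants $C_\varepsilon$ depend only on $\varepsilon$.

**LEMMA 4.** *Suppose that $(h_i)_{i\in I'}$ has an expansion of finite $\varepsilon$-width $w$. For every Radon probability measure $\varrho$ on $Z$ there is a sequence $(z_m)$ in $Z$ such that*

$$\Big|\sum_{m=1}^Nh_i(z_m)-N\int h_i\,d\varrho\Big|\le C_\varepsilon w,\qquad i\in I',\ N\ge1.\tag{4.1}$$

PROOF. By compactness of $Z^{\mathbb N}$, it suffices to obtain the bound $C_\varepsilon w+3\eta$ for a given $\eta>0$, a finite set $I_0\subset I'$, and $N\le N_0$.

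Choose $d$ with $(\sum_{n>d}c_{i,n}^2)^{1/2}\le\eta/N_0$ for $i\in I_0$. Write $c_i=(c_{i,1},\dots,c_{i,d})$ and $\varphi=(\varphi_1,\dots,\varphi_d)$. By the law of large numbers there are points $z_1,\dots,z_R$, with $R\ge N_0$, for which the mean $\bar\varphi$ of the vectors $\varphi(z_t)$ satisfies

$$\Big|\Big\langle c_i,\bar\varphi-\int\varphi\,d\varrho\Big\rangle\Big|\le\eta/N_0,\qquad i\in I_0.$$

Apply Theorem 1 with

$$u_t=\tfrac12(\varphi(z_t)-\bar\varphi),\qquad\tau_k=(1-2^{-\varepsilon})k^{-1-\varepsilon},\qquad F(v)=\max_{i\in I_0}|\langle c_i,T^{-1}v\rangle|.$$

The $n$-th entry of $T^{-1}$ is at most $C_\varepsilon\log^{1+\varepsilon}(n+2)$. So $\mathbb EF(G)\le C_\varepsilon w$ by the contraction principle. After reordering the points, the left side of (4.1) is at most $2F(T\sum_{m\le N}u_m)+3\eta$, which gives the required bound. ∎

We return to (1.1) and recall Liu's criterion. For a finite convex combination $g=\sum\lambda_ig_i$, write $f_g=\sum\lambda_if_i$. Consider the condition

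$$\min_Xf_g\le0\quad\text{whenever}\quad\max_Yg\le0,\tag{4.2}$$

and put

$$\gamma_+=\sup_{\max g>0}\frac{\min f_g}{\max g},\qquad\gamma_-=\inf_{\max g<0}\frac{\min f_g}{\max g},$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. By [14, Section 3], the system (1.1) is solvable for a given $\gamma\ge0$ exactly when (4.2) holds and $\gamma_+\le\gamma\le\gamma_-$. Under (4.2), such a $\gamma$ exists exactly when $\gamma_+<\infty$.

From now on $Z=X\times Y$ and $h_i(x,y)=f_i(x)-\gamma g_i(y)$.

**THEOREM 2.** *Assume* (4.2). *Then the following statements are equivalent.*

(A) $\gamma_+<\infty$.

(B) *There is $\gamma\ge0$ with this property. Let $\varepsilon>0$, $I'\subset I$ and $r_i>0$, and suppose that $(h_i/r_i)_{i\in I'}$ has an expansion of finite $\varepsilon$-width $w$. Then one pair of sequences satisfies* (1.2) *for all $i\in I'$, with $D_i=C_\varepsilon wr_i$.*

(C) *There is $\gamma\ge0$ with this property. Let $\varepsilon>0$, let $i_1,i_2,\dots$ be a finite or infinite sequence of distinct indices, and let $\omega_n>0$ bound the oscillation of $h_{i_n}$. Then one pair of sequences satisfies*

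$$\sum_{m=1}^Nf_{i_n}(x_m)\le\gamma\sum_{m=1}^Ng_{i_n}(y_m)+C_\varepsilon\,\omega_n\sqrt n\,\log^{2+\varepsilon}(n+2)\qquad\text{for all }n,N.$$

*In both* (B) *and* (C), *the admissible numbers are exactly the real $\gamma\ge0$ with $\gamma_+\le\gamma\le\gamma_-$.*

PROOF. By Liu's criterion it is enough to prove the last assertion.

Let $\gamma\ge0$ lie between $\gamma_+$ and $\gamma_-$, and let $\mu,\nu$ solve (1.1). Their Radon product $\varrho$ satisfies $\int h_i\,d\varrho\le0$ for all $i$. Lemma 4, applied to the functions $h_i/r_i$, gives the property in (B).

Suppose next that $\gamma$ has the property in (B). Given the data of (C), put

$$\varphi_n=\frac{c\,(h_{i_n}-\min h_{i_n})}{\omega_n\sqrt n\,\log^{(1+\varepsilon)/2}(n+2)},\qquad r_{i_n}=\omega_n\sqrt n\,\log^{2+\varepsilon}(n+2).$$

For a suitable $c>0$ depending only on $\varepsilon$ we have $\sum\varphi_n^2\le1$. Up to an additive constant, $h_{i_n}/r_{i_n}$ equals $c^{-1}\log^{-(3+\varepsilon)/2}(n+2)\,\varphi_n$. The $(\varepsilon/2)$-width of this expansion is at most

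$$c^{-1}\,\mathbb E\sup_n\frac{|G_n|}{\sqrt{\log(n+2)}}\le C_\varepsilon.$$

Hence $\gamma$ has the property in (C).

Finally, suppose that $\gamma$ has the property in (C). Apply it to the indices occurring in a convex combination $g$, and combine the resulting inequalities. This gives $N\min f_g\le N\gamma\max g+D$ with $D$ independent of $N$. Thus $\min f_g\le\gamma\max g$ for every $g$, and so $\gamma_+\le\gamma\le\gamma_-$. ∎

REMARKS. (i) The estimate (4.1) is two-sided. The sequences can therefore be chosen so that, for the indices concerned, the averages of $h_i$ converge at rate $1/N$ to their values at any prescribed solution of (1.1).

(ii) Suppose that a solution of (1.1) satisfies the inequality $i_n$ with slack $s_n>0$ for each $n$. Apply (C) with $f_{i_n}+s_n$ in place of $f_{i_n}$. The empirical measures of the first $N$ points then satisfy the original inequality $i_n$ exactly, for every $N\ge C_\varepsilon\omega_ns_n^{-1}\sqrt n\log^{2+\varepsilon}(n+2)$.

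## 5. Compact families and lower bounds

Statement (B) covers the whole system, whatever its cardinality, when the functions are sufficiently well approximated by finite-dimensional spaces.

**COROLLARY 1.** *Assume* (4.2), *and let $\gamma\ge0$ satisfy $\gamma_+\le\gamma\le\gamma_-$. Suppose that $q>5/2$ and that there are subspaces $E_m\subset C(X\times Y)$ with $\dim E_m\le m$ such that, in the uniform norm,*

$$\sup_{i\in I}\operatorname{dist}(h_i,E_m)\le\frac{A}{(m+1)\log^q(m+2)},\qquad m\ge0.\tag{5.1}$$

*Then one pair of sequences satisfies* (1.2) *for all $i\in I$ with $D_i=C_qA$, where $C_q$ depends only on $q$.*

PROOF. Taking differences of best approximations, write $h_i=\sum_{s\ge0}h_{i,s}$, where $\|h_{i,s}\|_\infty\le C_qA2^{-s}(s+1)^{-q}$. The functions $h_{i,s}$ lie in a space independent of $i$, of dimension at most $2^{s+1}$.

By John's theorem this space has a Euclidean norm with $|h|\le\|h\|_\infty\le2^{(s+1)/2}|h|$. The squares of the members of an orthonormal basis therefore add up to at most $2^{s+1}$ at every point.

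Choose $\varepsilon>0$ with $q>5/2+2\varepsilon$. Multiply the $s$-th basis by $c\,2^{-s/2}(s+1)^{-1/2-\varepsilon}$, and list the bases one after another. For small $c=c(\varepsilon)>0$ this gives an expansion of $(h_i)_{i\in I}$. Its $s$-th block of coefficients has norm at most $C_qA2^{-s/2}(s+1)^{1/2+\varepsilon-q}$, and occupies places $n<2^{s+2}$. By the Cauchy–Schwarz inequality in each block, the $\varepsilon$-width is at most

$$C_qA\sum_s(s+1)^{3/2+2\varepsilon-q}.$$

The series converges, and (B) applies. ∎

The powers in (C) and in (5.1) cannot be improved.

**PROPOSITION 3.** *Each of the following occurs for some system satisfying* (4.2) *with $\gamma_+=-\infty$ and $\gamma_-=+\infty$.*

(i) *$I=\mathbb N$, every $h_n$ has oscillation $2$, and any finite defects in* (1.2) *satisfy $D_n\ge\sqrt n/3$ for infinitely many $n$.*

(ii) *For a prescribed $0<a<1$, the distances in* (5.1) *are $O((m+1)^{-a})$, but* (1.2) *cannot hold for all $i$ with a common finite defect.*

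(iii) *$I$ is uncountable, and* (1.2) *cannot hold for all $i$ with any finite defects $D_i$.*

PROOF. Let $X=\{-1,1\}^{\mathbb N}$, let $Y$ be a point, and put $g_i=0$. All the $f_i$ will have Haar integral zero, so the stated hypotheses hold.

Consider any sequence $(x_m)$ and any $s\ge1$, and put $N=2^{s-1}$. For each of the $2^s$ cylinders $Q$ determined by the first $s$ coordinates, let $n_Q$ be the number of $m\le N$ with $x_m\in Q$. These integers have mean $1/2$, and $|n_Q-1/2|\ge1/2$.

For (i), list the nonconstant Walsh functions and their negatives in order of the last coordinate on which they depend. For the nonconstant Walsh functions $\chi$ of the first $s$ coordinates, Parseval's identity gives

$$\sum_\chi\Big(\sum_{m\le N}\chi(x_m)\Big)^2=2^s\sum_Q(n_Q-1/2)^2\ge4^{s-1}.$$

So some $n<2^{s+1}$ has $D_n\ge2^{s/2-1}\ge\sqrt n/3$. As $s\to\infty$, infinitely many different $n$ must occur.

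For (ii), take all functions $2^{-as}f$, where $s\ge1$ and $f$ depends on the first $s$ coordinates, has integral zero, and satisfies $|f|\le2$. The spaces of functions of the first $\lfloor\log_2m\rfloor$ coordinates give the required approximation. Let $f$ be obtained by subtracting its mean from the function equal to $\operatorname{sgn}(n_Q-1/2)$ on $Q$. Then

$$\sum_{m\le N}f(x_m)=\sum_Q|n_Q-1/2|\ge2^{s-1}.\tag{5.2}$$

A common defect would thus be at least $2^{(1-a)s-1}$ for every $s$.

For (iii), take all continuous functions with integral zero. Finite defects would make the functionals $f\mapsto\sum_{m\le N}f(x_m)$ pointwise bounded on this Banach space. They would then be uniformly bounded, contrary to (5.2). ∎

We do not determine the best power of the logarithm in (C), nor whether the operator $T$ can be omitted from Theorem 1.

## References

[1] J. Abernethy, A. Agarwal, P. L. Bartlett and A. Rakhlin, *A stochastic view of optimal regret through minimax duality*, Proc. 22nd Conference on Learning Theory, 2009.

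[2] I. Althöfer, *On sparse approximations to randomized strategies and convex combinations*, Linear Algebra Appl. **199** (1994), 339–355.

[3] R. Alweiss, Y. P. Liu and M. Sawhney, *Discrepancy minimization via a self-balancing walk*, Proc. 53rd ACM Symposium on Theory of Computing, 2021.

[4] W. Banaszczyk, *The Steinitz theorem on rearrangement of series for nuclear spaces*, J. Reine Angew. Math. **403** (1990), 187–200.

[5] W. Banaszczyk, *Balancing vectors and Gaussian measures of n-dimensional convex bodies*, Random Structures Algorithms **12** (1998), 351–360.

[6] W. Banaszczyk, *On series of signed vectors and their rearrangements*, Random Structures Algorithms **40** (2012), 301–316.

[7] N. Bansal, D. Dadush, S. Garg and S. Lovett, *The Gram–Schmidt walk: a cure for the Banaszczyk blues*, Theory of Computing **15** (2019); arXiv:1708.01079, Theorem 1.3.

[8] J. Beck, *A discrepancy problem: balancing infinite dimensional vectors*, Number Theory – Diophantine Problems, Uniform Distribution and Applications, Springer, 2017, 61–82.

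[9] K. Dutta, A. V. Jha and H. Jiang, *Near-optimal constructive bounds for $\ell_2$ prefix discrepancy and Steinitz problems via affine spectral independence*, arXiv:2604.13355 (2026).

[10] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. **39** (1953), 42–47.

[11] V. S. Grinberg and S. V. Sevast'yanov, *Value of the Steinitz constant*, Funct. Anal. Appl. **14** (1980), 125–126.

[12] N. Harvey and S. Samadi, *Near-optimal herding*, JMLR Workshop and Conference Proceedings **35** (2014).

[13] D. G. Horvitz and D. J. Thompson, *A generalization of sampling without replacement from a finite universe*, J. Amer. Statist. Assoc. **47** (1952), 663–685.

[14] F.-C. Liu, *Measure solutions of systems of inequalities*, Topol. Methods Nonlinear Anal. **2** (1993), 317–331.

[15] OpenAI, *The Euclidean Steinitz–Bergström theorem*, preprint, 2026, github.com/openai/math.

[16] M. Talagrand, *Regularity of Gaussian processes*, Acta Math. **159** (1987), 99–149.
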